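# Where Linear Programming Stops: Hardness of Sparse Recovery for Full-Spark, Nearly Neighborly Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y=Ax$ be a system of $d$ linear equations in $n>d$ unknowns. For a neighborly matrix $A$, linear programming finds every nonnegative solution with fewer than $d/2$ nonzeros. Donoho and Tanner suggested that less sparse solutions may be expensive to find by any method.

We prove this for nearly neighborly matrices, in the worst case and assuming $\mathsf{NP}\ne\mathsf{RP}$. Fix a rational ratio $d/n\in(0,1)$ and small $\epsilon,\gamma>0$. Consider rational matrices in which any $d$ columns are independent and for which linear programming recovers all nonnegative vectors with at most $d/2-d^\gamma$ nonzeros. No polynomial-time algorithm recovers, for all such matrices, a nonnegative solution with at most $(1/2+\epsilon)d$ nonzeros, even if every other solution has more than $(1-\epsilon)d$.

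If either nonnegativity or neighborliness is dropped, recovery is hard already at $\epsilon d$ nonzeros. Thus exact sparse recovery is intractable well inside the range where the sparse solution is guaranteed to be unique. The argument also shows that it is hard to correct any fixed small fraction of errors in binary linear codes promised to have relative distance near $1/2$.

**Key Words and Phrases:** Neighborly Polytopes. Underdetermined Systems of Linear Equations. Spark. Linear Programming. NP-Hardness. Bounded Distance Decoding.

## 1 Introduction

We are given a rational $d\times n$ matrix $A$, $d<n$, and a rational vector $y$. Write $\|x\|_0$ for the number of nonzero entries of $x$. We compare the two problems

$$(NP)\qquad \min\|x\|_0\ \text{ subject to } y=Ax,\quad x\ge0,$$

$$(LP)\qquad \min 1'x\ \text{ subject to } y=Ax,\quad x\ge0.$$

Call $A$ *$K$-neighborly* if every nonzero vector in its nullspace has more than $K$ negative entries (compare [22]). A nonnegative solution $x_0$ with at most $K$ nonzeros is then the only nonnegative solution. Indeed, if $x$ is another one, $x-x_0$ can be negative only on the support of $x_0$. So (LP) finds $x_0$. By Donoho and Tanner [7, Theorem 1], the convex hull of the columns and the origin is then an outwardly $K$-neighborly polytope. The value of $K$ never exceeds $d/2$, and the Vandermonde matrices behind Gale's cyclic polytopes [10] reach $\lfloor (d-1)/2\rfloor$.

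For the best matrices, then, the very sparse instances of (NP) are easy. In [7, Section 1.1] it is suggested that the remaining instances may be truly expensive. The general NP-hardness of (NP) does not decide this, because the usual reductions produce matrices far from neighborly. It could be that high neighborliness lets some better algorithm go well past $d/2$. We show that for nearly neighborly matrices it does not.

Say that $A$ has *full spark* if any $d$ of its columns are linearly independent. Our tasks come with promises about the input. We call a task *hard* if $\mathsf{NP}=\mathsf{RP}$ would follow from a randomized polynomial-time algorithm that performs it, with probability at least $2/3$, on every input that keeps the promises. Inputs are written in binary. Throughout, we fix

$$\delta\in(0,1)\cap\mathbf Q,\qquad \gamma\in(0,1),\qquad \epsilon\in(0,1/4).$$

We call $A$ *nearly neighborly* if it is $(d/2-d^\gamma)$-neighborly.

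**Theorem 1** *Suppose it is promised that*

- *$A$ is $d\times n$ with $d=\delta n$, has full spark, and is nearly neighborly;*
- *$y=Ax$ has a nonnegative solution $x_0$ with at most $(1/2+\epsilon)d$ nonzeros;*
- *every other real solution has more than $(1-\epsilon)d$ nonzeros.*

*Finding $x_0$ from $(A,y)$ is hard.*

The theorem leaves open the case of exactly neighborly matrices, and of Vandermonde matrices in particular; see Section 5.3.

### 1.1 Optimality of Linear Programming

On a nearly neighborly matrix, (LP) solves (NP) whenever the optimum is at most $d/2-d^\gamma$. Otherwise it still returns a basic solution, which has at most $d$ nonzeros. Theorem 1 says that neither guarantee can be improved by a fixed fraction of $d$. In particular:

**Corollary 1.1** *On nearly neighborly full-spark matrices with $d=\delta n$, a basic optimal solution of (LP) approximates (NP) within a factor $2+o(1)$ as $d\to\infty$. Finding a solution within any fixed factor $c<2$ is hard.*

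For the second sentence, choose $\epsilon$ with $c(1/2+\epsilon)\le1-\epsilon$.

### 1.2 Hardness Despite Uniqueness

If $A$ has full spark, a solution with at most $d/2$ nonzeros is the unique sparsest one, whatever its signs [6]. Compressed sensing works in this range, and replaces the search over supports by a tractable substitute. The next theorem shows that the search is hard even in this range.

**Theorem 2** *Suppose it is promised that $d=\delta n$, that $A$ has full spark, and that $y=Ax$ has a nonnegative solution with at most $\epsilon d$ nonzeros. Finding that solution is hard.*

For Vandermonde matrices, Prony's method recovers signed vectors with up to $d/2$ nonzeros. Full spark and near neighborliness together are not enough to give such a method.

**Theorem 3** *Suppose it is promised that $d=\delta n$, that $A$ has full spark and is nearly neighborly, and that $y=Ax$ has a real solution with at most $\epsilon d$ nonzeros. Finding that solution is hard.*

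Table 1 collects the results. Its second line measures the computational value of positivity: on one class of matrices, the tractable sparsity is about $d/2$ with the sign constraint, and is no positive fraction of $d$ without it.

| Promise on $A$ | Nonnegative $x_0$ | Signed $x_0$ |
|---|---|---|
| full spark | hard for all $\rho>0$ | hard for all $\rho>0$ |
| full spark, nearly neighborly | solved by (LP) for $\rho<1/2$; hard for $\rho>1/2$ | hard for all $\rho>0$ |

Table 1: Worst-case complexity of finding a solution with at most $\rho d$ nonzeros, for fixed $\rho<1$ and large $d=\delta n$.

### 1.3 Earlier Work

Sparse solution of linear systems is NP-hard [17] and hard to approximate [2, 9], also with nonnegativity [3]. These results make no promise that $A$ determines all vectors of the given sparsity. Gupte, Vafa and Vaikuntanathan [12] derive hardness of noisy sparse regression from an assumption about lattices.

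In coding terms, Theorem 2 concerns decoding far below half the minimum distance. Vardy [21] raised the question of hardness at half the distance. Over finite fields, Dumer, Micciancio and Sudan [8] proved hardness at every fixed fraction of the distance above one half. For Vandermonde matrices over large finite fields, [13, 11] prove hardness at sparsity $(1-o(1))d$. We know of no earlier NP-hardness result for real systems under the promise that all vectors of the given sparsity are uniquely determined.

The closest work in method is by Bhattiprolu, Guruswami, Lee and Ren [4]. They show that the sparsest nonzero vector in a real subspace is hard to approximate within any constant, using tensor powers of the nullspace of a random matrix. We also start from a random nullspace containing many sparse 0/1 vectors, a device that appears in related form in [8]. We need a stronger conclusion: *every* fairly sparse vector must be a combination of true solutions, so that isolating one solution removes all the others. We obtain it from moments of higher degree, in the spirit of Khot and Saket [14] and of flat extension theorems [5]. Our test forms adapt the distance amplification of [1].

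### 1.4 Contents

Section 2 builds a subspace with no sparse vectors, together with a translate of it that hides a very sparse one. Section 3 places any such subspace in the nullspace of a nearly neighborly matrix. Section 4 combines the two to prove Theorems 1–3. Section 5 treats the recognition of neighborliness, binary codes, and what remains open.

## 2 Hiding One Sparse Vector

### 2.1 Preliminaries

This section proves the following.

**Theorem 4** *Fix a rational $\alpha\in(0,1/4)$ and a positive integer $B_0$. There is a randomized polynomial-time algorithm which, given a 3-CNF formula $\varphi$, either gives up or outputs positive integers $M$ and $B$, a rational basis of a subspace $C\subset\mathbf R^B$, and a vector $w^\circ\in\mathbf Q^B$. Here $B_0$ divides $B$ and $\alpha B$ is an integer. If $\varphi$ is satisfiable, then with probability at least inverse polynomial in its length:*

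*[a] every nonzero vector of $C$ has more than $(1-\alpha)B$ nonzeros;*

*[b] $w^\circ+C$ contains a vector $w\in[0,M]^B$ with at most $\alpha B$ nonzeros;*

*[c] a satisfying assignment of $\varphi$ can be computed from $w$ in polynomial time.*

Put $\theta=\alpha/100$ and $\beta=8^{-2/\alpha}$. Choose positive integers $G$ and $Q$ with

$$\exp(-\theta G)+1/Q\le\beta,$$

and set $g=6G+6$ and $D=g+2$. These constants depend only on $\alpha$.

Let $\varphi$ have $t\ge100$ variables, adding unused ones if necessary, and put $q=t^{6G+2}$. A *symbol* is a triple $(i,z,a)$ with $1\le i\le t$, $z\in\{0,1\}$ and $1\le a\le q$. There are $N=2qt\le t^{6G+4}$ symbols. Those with first entry $i$ form the $i$-th *window*.

A *selection* is a 0/1 vector $s\in\mathbf R^N$ with exactly one 1 in each window. It *encodes* the assignment that gives variable $i$ the value $z$ of the symbol selected in window $i$.

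### 2.2 A Random Nullspace

Let $R$ be a $2Gt\times N$ matrix with independent entries, each the difference of two independent uniform elements of $\{1,\dots,t\}$.

**Lemma 2.1** *[a] Fix an assignment. With probability at least $1-1/t$, some selection encoding it satisfies $Rs=0$.*

*[b] With probability at least $1-1/t$, for every set $U$ of at most $Gt$ symbols, the vectors of $\ker R$ supported in $U$ form a space of dimension at most $g$.*

**Proof.** [a] Let $\psi$ be the characteristic function of one column, viewed on the torus with its uniform probability measure. Each entry is a difference of two identically distributed independent variables, so $\psi\ge0$. By Fourier inversion, a sum of $j$ independent columns takes any given value with probability at most $P_j=\int\psi^j$, with equality at the value $0$. Hölder's inequality gives $P_j\le P_t^{j/t}$ for $0\le j\le t$.

A sum of $t$ columns has at most $(2t^2)^{2Gt}\le t^{6Gt}$ possible values. Hence $P_t\ge t^{-6Gt}$, and

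$$\kappa:=qP_t^{1/t}\ge t^2 .$$

Among the $q^t$ selections that encode the assignment, let $X$ count those with $Rs=0$. Then $EX=\kappa^t$. Two selections that differ in exactly $j$ windows both count with probability at most $P_tP_j$; to see this, condition on the columns used by the first. Therefore

$$EX^2\le\kappa^t\sum_{j=0}^t\binom tj q^jP_j\le\kappa^t(1+\kappa)^t .$$

So $\Pr(X>0)\ge (EX)^2/EX^2\ge(\kappa/(1+\kappa))^t\ge1-1/t$.

[b] It suffices to treat $|U|=Gt$. Reveal the columns indexed by $U$ one at a time. The dimension in question is the number of columns that lie in the span of their predecessors.

We use Odlyzko's observation [18]. In a subspace of dimension at most $Gt$, some set of at most $Gt$ coordinates determines all the others. No entry of $R$ takes a given value with probability above $1/t$. So a new column lies in that span with conditional probability at most $t^{-Gt}$.

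A union bound over $U$, and over the positions of $g$ such columns, bounds the failure probability by

$$N^{Gt}\,2^{Gt}\,t^{-gGt}\le t^{-Gt}. \qquad\Box$$

### 2.3 Isolation

We use the isolation lemma of Mulmuley, Vazirani and Vazirani [16]: *if the elements of an $N$-set receive independent uniform weights in $\{1,\dots,2N\}$, then any fixed nonempty family of subsets has a unique member of least total weight with probability at least $1/2$.*

Give the symbols such weights $\omega_v$, and draw $\tau$ uniformly from $\{1,\dots,2Nt\}$. Call a selection $s$ *admissible* if it encodes a satisfying assignment, $Rs=0$, and $\sum_v\omega_vs_v=\tau$.

Suppose $\varphi$ is satisfiable. By Lemma 2.1 and the isolation lemma, the following event has probability at least $(1-2/t)/(4Nt)$:

$$\text{Lemma 2.1[b] holds, and exactly one selection is admissible.}\tag{2.1}$$

### 2.4 Moments With Small Support

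Take one indeterminate $S_v$ for each symbol, and one more, $S_0$. Let $J$ be the ideal generated by these homogeneous polynomials:

- the entries of $R\,(S_v)_v$, and the form $\sum_v\omega_vS_v-\tau S_0$;
- for each window, the sum of its $S_v$ minus $S_0$;
- the products $S_vS_{v'}$ for distinct symbols in a common window;
- for each clause, the product of the three forms $\sum_aS_{(i,z,a)}$, where $(i,z)$ runs over the values that falsify its literals.

All generators have degree at most 3. Their common zeros with $S_0=1$ are exactly the points $(1,s)$ with $s$ admissible. Multiplying a window form by $S_v$ shows that

$$S_v^2-S_vS_0\in J.\tag{2.2}$$

Let $\ell$ be the number of monomials of degree $D$. It is polynomial in $t$. Let $L$ be the space of linear functionals on forms of degree $D$ that vanish on all degree-$D$ forms in $J$. Then $\dim L\le\ell$, and Gaussian elimination gives a rational basis of $L$ in polynomial time.

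For admissible $s$, the evaluation $\mathrm{ev}_s(f)=f(1,s)$ belongs to $L$. Define the *support* of $\lambda\in L$ by

$$U(\lambda)=\{v:\ \lambda(S_vf)\ne0\text{ for some form $f$ of degree }D-1\},$$

where $v$ ranges over the symbols.

**Lemma 2.2** *Suppose the conclusion of Lemma 2.1[b] holds. If $\lambda\in L$ and $|U(\lambda)|\le Gt$, then $\lambda$ is a linear combination of the evaluations at admissible selections.*

**Proof.** Let $E\subset\mathbf R^{1+N}$ be the subspace on which the linear generators vanish and on which $S_v=0$ for all $v\notin U(\lambda)$. The window equations determine $S_0$ from the other coordinates, so $\dim E\le g$. The functional $\lambda$ kills all multiples of the linear forms defining $E$. We may therefore regard it as a functional on degree-$D$ forms on $E$.

Suppose first that $S_0$ vanishes on $E$. Choose coordinates on $E$ from among the $S_v$. There are at most $g<D$ of them, so every monomial of degree $D$ in these coordinates is divisible by a square. By (2.2), $\lambda=0$.

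Otherwise choose coordinates $S_0,T_1,\dots,T_\nu$ on $E$, with the $T_j$ among the $S_v$ and $\nu\le g-1$. Let $\Pi$ be the set of $2^\nu$ points of $E$ with $S_0=1$ and all $T_j\in\{0,1\}$.

Modulo the relations $T_j^2-T_jS_0$, each form of degree $D$ reduces to a combination of the monomials $S_0^{D-|I|}\prod_{j\in I}T_j$. These monomials are linearly independent as functions on $\Pi$. By (2.2), $\lambda$ thus kills every form that vanishes on $\Pi$. Hence

$$\lambda(f)=\sum_{p\in\Pi}c_p\,f(p)$$

for some coefficients $c_p$.

Suppose $p\in\Pi$ is not of the form $(1,s)$ with $s$ admissible. Then some generator $F$ of $J$ has $F(p)\ne0$. Let $\chi_p$ be the product of $\nu$ factors $T_j$ or $S_0-T_j$ that equals 1 at $p$ and 0 elsewhere on $\Pi$. Since $\nu+\deg F\le D$,

$$0=\lambda\big(F\chi_pS_0^{D-\nu-\deg F}\big)=c_pF(p).$$

So $c_p=0$. $\Box$

### 2.5 From Supports to Nonzero Entries

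A *test form* $f$ is drawn in two steps. First choose a set $V$ of symbols, including each independently with probability $\theta/t$. Then give an independent uniform coefficient in $\{1,\dots,Q\}$ to every degree-$D$ monomial divisible by some $S_v$ with $v\in V$. All other coefficients are zero.

Let $B$ be the least multiple of $B_0$ for which $\alpha B$ is an integer and $\alpha B\ge2\ell$. Draw independent test forms $f_1,\dots,f_B$, and write

$$W(\lambda)=(\lambda(f_1),\dots,\lambda(f_B)).$$

**Lemma 2.3** *[a] For a fixed admissible $s$, the vector $W(\mathrm{ev}_s)$ lies in $[0,\ell Q]^B$. With probability at least $0.99$ it has at most $\alpha B$ nonzeros.*

*[b] Let $L'\subset L$ be a fixed subspace whose nonzero elements all have $|U(\lambda)|>Gt$. With probability at least $1-2^{-B}$, every nonzero $\lambda\in L'$ has $\|W(\lambda)\|_0>(1-\alpha)B$.*

**Proof.** [a] The range is clear. The value $f(1,s)$ is nonzero exactly when $V$ contains one of the $t$ selected symbols. This has probability at most $\theta=\alpha/100$. Apply Markov's inequality.

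[b] Fix a nonzero $\lambda\in L'$. The set $V$ misses $U(\lambda)$ with probability at most $\exp(-\theta G)$. If it does not, some monomial on which $\lambda$ is nonzero receives a random coefficient. Thus

$$\Pr(\lambda(f)=0)\le\exp(-\theta G)+1/Q\le\beta .$$

Now fix a set of $\alpha B$ indices and reveal those test forms in order. Keep track of the space of $\lambda\in L'$ that vanish on all forms seen so far. While this space is nonzero, the next form lowers its dimension with conditional probability at least $1-\beta$.

If the space is still nonzero at the end, then at least $\alpha B-\ell\ge\alpha B/2$ steps failed to lower it. This has probability at most $2^{\alpha B}\beta^{\alpha B/2}\le2^B8^{-B}$. There are at most $2^B$ index sets, and the claim follows. $\Box$

### 2.6 Proof of Theorem 4

Compute a rational $\lambda^\circ\in L$ with $\lambda^\circ(S_0^D)=1$, and give up if there is none. Set

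$$L_0=\{\lambda\in L:\lambda(S_0^D)=0\},\qquad C=W(L_0),\qquad w^\circ=W(\lambda^\circ),\qquad M=\ell Q.$$

Assume the event (2.1), and let $s$ be the admissible selection. By Lemma 2.2, any $\lambda\in L_0$ with $|U(\lambda)|\le Gt$ equals $c\,\mathrm{ev}_s$ for some $c$. But $c=\lambda(S_0^D)=0$. So Lemma 2.3[b] applies to $L_0$.

With conditional probability at least $1/2$, both conclusions of Lemma 2.3 hold. The second gives [a], and shows that $W$ is injective on $L_0$. The first gives [b] with $w=W(\mathrm{ev}_s)$, because $\mathrm{ev}_s-\lambda^\circ\in L_0$.

Finally, $\mathrm{ev}_s$ is the only $\lambda\in\lambda^\circ+L_0$ with $W(\lambda)=w$. Given $w$, we find it by linear algebra and read off $s_v=\lambda(S_vS_0^{D-1})$. This gives [c]. $\Box$

## 3 Neighborly Matrices With a Prescribed Nullspace

### 3.1 Control by Low Moments

Index the coordinates of $\mathbf R^m$ by $l=0,\dots,m-1$. Define the moments $\mu_i(x)=\sum_l l^ix_l$ for $0\le i<m$, with $0^0=1$. The next lemma is a quantitative form of the classical argument for cyclic polytopes [10].

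**Lemma 3.1** *Let $1\le p\le m$. Suppose $x\in\mathbf R^m$ has at most $p$ nonzeros, or has at most $(p-1)/2$ negative entries. Then*

$$\|x\|_1\le3m^{m+1}\max_{i<p}|\mu_i(x)| .$$

**Proof.** Call the maximum $\mu^*$. Let $P(X)$ be a product of fewer than $p$ factors $X-l$ with $0\le l<m$. Its coefficients have absolute sum at most $m^m$, so

$$\Big|\sum_lP(l)x_l\Big|\le m^m\mu^* .$$

In the first case, fix $l$ in the support and let $P$ vanish at the other points of the support. Since $|P(l)|\ge1$, we get $|x_l|\le m^m\mu^*$.

In the second case, let $T$ be the set of negative positions and take $P=\prod_{l\in T}(X-l)^2$. This is at least 1 at every position outside $T$. Hence $\sum_{l\notin T}x_l\le m^m\mu^*$, and

$$\|x\|_1=2\sum_{l\notin T}x_l-\mu_0(x)\le(2m^m+1)\mu^*. \qquad\Box$$

### 3.2 The Construction

Define $u\in\mathbf R^m$ by $u_l=(-1)^l\binom{m-1}{l}$. It represents a finite difference of order $m-1$, so $\mu_i(u)=0$ for $i<m-1$.

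We divide vectors in $\mathbf R^{mb}$ into $b$ blocks of length $m$. For $w\in\mathbf R^b$, let $w\otimes u$ be the vector whose $j$-th block is $w_ju$.

**Theorem 5** *Given a rational basis of a subspace $C\subset\mathbf R^b$ and positive integers $m$ and $r<b$, put $d=mr$ and $n=mb$. In randomized time polynomial in $n$ and the input length, one can construct a rational $d\times n$ matrix $A$ such that*

$$A(c\otimes u)=0\quad\text{for all }c\in C.$$

*If every nonzero vector of $C$ has more than $r$ nonzeros, then with probability at least $0.99$ the matrix $A$ has full spark and is $(d-b)/2$-neighborly.*

**Proof.** Index $\mathbf R^n$ by pairs $(j,i)$ with $1\le j\le b$ and $0\le i<m$. Let $\tilde C$ consist of the vectors with entries $c_j$ at the positions $(j,m-1)$, for some $c\in C$, and zeros elsewhere. Compute an integer matrix $Y$ with nullspace $\tilde C$.

Let $Z$ have $d$ rows and independent uniform entries in $\{1,\dots,100\,d\,2^n\}$. Put $F=ZY$, let $\Gamma\ge1$ be an integer bounding the absolute values of its entries, and set

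$$\eta=\big(6\,n\,d!\,\Gamma^{d+1}m^{2m+1}\big)^{-1}.$$

For $h\in\mathbf R^n$ with blocks $h_1,\dots,h_b$, define

$$v(h)_{j,i}=\eta^i\mu_i(h_j),\qquad Ah=F\,v(h).$$

All these numbers have polynomial length. For $c\in C$ we have $v(c\otimes u)\in\tilde C$, so $A(c\otimes u)=0$.

Now assume the hypothesis on $C$. A *staircase* is an index set $\{(j,i):i<p_j\}$ with $0\le p_j\le m$ and $\sum_jp_j\le d$. A staircase contains at most $r$ positions $(j,m-1)$. It therefore supports no nonzero vector of $\tilde C$, and the corresponding columns of $Y$ are independent.

Some maximal minor of the same columns of $ZY$ is then a nonzero polynomial of degree at most $d$ in the entries of $Z$. By the Schwartz–Zippel lemma it vanishes with probability at most $1/(100\cdot2^n)$. There are at most $2^n$ staircases. So with probability at least $0.99$, the columns of $F$ in every staircase are independent. Cramer's rule, applied to a nonsingular integer submatrix, then gives

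$$\|v'\|_\infty\le d!\,\Gamma^d\,\|Fv'\|_\infty\quad\text{for every $v'$ supported on a staircase.}\tag{3.1}$$

Let $Ah=0$. We show that $h=0$ in each of two cases.

- If $h$ has at most $d$ nonzeros, let $p_j=\|h_j\|_0$.
- If $h$ has at most $(d-b)/2$ negative entries, with $a_j$ of them in block $j$, let $p_j=\min(m,2a_j+1)$.

In both cases the $p_j$ define a staircase. Also, in each block either $h_j=0$ or Lemma 3.1 applies with $p=p_j$.

Write $v(h)=v'+v''$, where $v'$ is the part on the staircase. For $i\ge p_j\ge1$, Lemma 3.1 gives

$$\eta^i|\mu_i(h_j)|\le\eta^{p_j}m^m\|h_j\|_1\le3m^{2m+1}\eta\,\max_{i'<p_j}\eta^{i'}|\mu_{i'}(h_j)| .$$

Thus $\|v''\|_\infty\le3m^{2m+1}\eta\|v'\|_\infty$. Since $Fv'=-Fv''$, inequality (3.1) yields

$$\|v'\|_\infty\le d!\,\Gamma^d\cdot n\Gamma\,\|v''\|_\infty\le\tfrac12\|v'\|_\infty .$$

So $v'=0$, and Lemma 3.1 gives $h=0$. The first case is full spark, and the second is neighborliness. $\Box$

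## 4 Proofs of the Main Theorems

### 4.1 The Common Reduction

Choose a rational $\alpha>0$ with

$$\alpha\le1-\delta,\qquad \frac{\alpha}{1-\alpha}\le\epsilon ,$$

and choose $B_0$ so that $(1-\alpha)B_0/\delta$ is an integer. Apply Theorem 4 to a formula $\varphi$. Put

$$r=(1-\alpha)B,\qquad b=r/\delta\ge B .$$

Append $b-B$ zero coordinates to $C$, $w^\circ$ and $w$. Then apply Theorem 5, with a value of $m$ specified below. This gives a matrix $A$ with $d=mr=\delta n$.

If $\varphi$ is satisfiable, then with inverse polynomial probability all conclusions of both theorems hold. We assume this from now on. Then

$$A(w\otimes u)=A(w^\circ\otimes u),\qquad \|w\otimes u\|_0\le m\alpha B\le\epsilon d.\tag{4.1}$$

The vector $A(w^\circ\otimes u)$ can be computed without knowing $w$.

In each case below we form an instance $(A,y)$ that keeps the relevant promises with conditional probability at least $1/2$, and whose solution $x_0$ reveals $w$. Suppose an algorithm for the task exists. Run it for its allotted time, convert its output to an assignment by Theorem 4[c], and accept only if the assignment satisfies $\varphi$.

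This procedure never accepts an unsatisfiable formula. It accepts a satisfiable one with inverse polynomial probability. Repeating it places 3-SAT in $\mathsf{RP}$.

### 4.2 Theorems 2 and 3

For Theorem 2, take $m=1$ and $y=Aw^\circ$. By (4.1), $x_0=w$ is a nonnegative solution with at most $\epsilon d$ nonzeros. By full spark it is the only solution that sparse.

For Theorem 3, take $m=2b^{\lceil1/\gamma\rceil}$. Then $b\le d^\gamma$, so $A$ is nearly neighborly. Put $y=A(w^\circ\otimes u)$. By (4.1) and full spark, $x_0=w\otimes u$ is the only solution with at most $\epsilon d$ nonzeros. Since $u_0=1$, the first entry of block $j$ is $w_j$. $\Box$

### 4.3 Theorem 1

Keep the same $m$, which is even. We make $w\otimes u$ nonnegative by adding a known offset. Let

$$O=\{(j,l):j\le B,\ l\text{ odd}\},\qquad |O|=mB/2 .$$

Let $o$ be supported on $O$. Draw its entries there independently and uniformly from the $2^{n+1}$ consecutive integers starting at $2^mM$. Put

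$$y=A(o+w^\circ\otimes u),\qquad x_0=o+w\otimes u .$$

Then $Ax_0=y$. The negative entries of $w\otimes u$ lie in $O$ and have size at most $2^mM$, so $x_0\ge0$. Moreover,

$$\|x_0\|_0\le\frac{mB}2+\frac{m\alpha B}2=\frac{1+\alpha}{1-\alpha}\cdot\frac d2\le\Big(\frac12+\epsilon\Big)d .$$

It remains to exclude other sparse solutions. Let $I$ be a set of fewer than $d$ indices that does not contain $O$, and pick an index in $O\setminus I$. By full spark, its column lies outside the span of the columns in $I$. Once the other entries of $o$ are fixed, at most one value of this entry puts $y$ in that span.

There are at most $2^n$ sets $I$. Hence, with probability at least $1/2$, every solution with fewer than $d$ nonzeros has support containing $O$.

Let $x$ be any solution with at most $(1-\epsilon)d$ nonzeros. Its support contains $O$. So $x-x_0$ is supported on the union of the supports of $x$ and $w\otimes u$. By (4.1) this union has at most $d$ elements, and full spark gives $x=x_0$.

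All the promises of Theorem 1 hold. As before, $w_j$ is the first entry of block $j$ of $x_0$. $\Box$

## 5 Discussion

### 5.1 Recognizing Neighborliness

The spark and related recovery conditions are hard to compute [19], and the spark is hard to approximate [4]. Our construction shows that even the two extremes cannot be told apart.

**Corollary 5.1** *For $d\times n$ matrices with $d=\delta n$, it is hard to decide which of the following holds, given that one does:*

- *$A$ has full spark and is nearly neighborly;*
- *the nullspace of $A$ contains a nonzero vector with at most $\epsilon d$ nonzeros.*

**Proof.** In Section 2, omit the weight equation and take $C=W(L)$. Build $A$ as for Theorem 3.

If $\varphi$ is unsatisfiable, no selection is admissible. By Lemmas 2.1[b] and 2.2, with probability at least $0.99$, Lemma 2.3[b] applies to all of $L$. With Theorem 5, the first alternative holds with probability at least $0.9$.

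If $\varphi$ is satisfiable, an admissible $s$ exists with probability at least $0.99$. The vector $w=W(\mathrm{ev}_s)\in C$ has at most $\alpha B$ nonzeros with probability at least $0.99$. It is zero with probability at most $\exp(-\theta B)\le0.01$. So $w\otimes u$ gives the second alternative with probability at least $0.9$.

A decision algorithm would thus give $\mathsf{NP}\subset\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ [15]. $\Box$

### 5.2 Binary Codes

Section 2 needs only small changes over the field $\mathbf F_2$.

**Theorem 6** *Fix a rational $\alpha\in(0,1/8)$. Given a generator matrix of a binary linear code of length $B$, promised to have minimum distance at least $(1/2-\alpha)B$, and a word promised to lie within distance $\alpha B$ of the code, it is hard to find the nearest codeword.*

**Proof.** Let $R$ be a uniformly random binary matrix with $k=2Gt\lceil\log_2t\rceil$ rows. Now $P_j=2^{-k}$ for $j\ge1$. So again $P_j\le P_t^{j/t}$ and $P_t\ge t^{-6Gt}$. A column lies in a given subspace of dimension at most $Gt$ with probability at most $2^{Gt-k}\le t^{-Gt}$. The proof of Lemma 2.1 therefore applies.

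Replace the weight equation by the hashing of Valiant and Vazirani [20]: a random number, between 1 and $N+1$, of uniformly random affine equations leaves exactly one point of a given nonempty subset of $\mathbf F_2^N$ with probability $\Omega(1/N)$. Homogenize these equations with $S_0$. The proof of Lemma 2.2 is valid over any field.

Draw the random coefficients of the test forms uniformly from $\mathbf F_2$, and take $B=\lceil4\ell/\alpha^2\rceil$. The bound on the number of nonzeros in Lemma 2.3[a] still holds.

On the event (2.1), each nonzero $\lambda\in L_0$ has $\lambda(f)\ne0$ with probability at least $(1-\beta)/2\ge(1-\alpha)/2$. By Hoeffding's inequality, $\|W(\lambda)\|_0<(1/2-\alpha)B$ has probability at most $\exp(-\alpha^2B/2)\le\exp(-2\ell)$. There are at most $2^\ell$ such $\lambda$. So with high probability $W$ is injective on $L_0$, and $C=W(L_0)$ has the required distance.

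The codeword nearest to $w^\circ$ is then $w^\circ-W(\mathrm{ev}_s)$. It reveals $s$ as in Section 2.6, and we conclude as in Section 4.1. $\Box$

### 5.3 What Remains Open

Our matrices fall short of full neighborliness by up to $d^\gamma$. The loss comes from the one extra moment that each block needs in Theorem 5, and we do not know how to remove it. The Vandermonde and Fourier matrices of [7] seem to require a different idea. They are easy to recognize, whereas our method relies on a promise that is hard to check, by Corollary 5.1.

The results concern exact data and worst-case matrices. Our entries have polynomial length, but the matrices may be very badly conditioned. Nothing is claimed about Gaussian matrices or about matrices with restricted isometry.

Finally, the reductions are randomized, and the degree of their running time grows as $\epsilon$ decreases. Whether nonnegative recovery on nearly neighborly matrices is already hard at $d/2+d^{c}$ nonzeros, for some $c<1$, is open.
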